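# Adversarial Variance Without Bias: At What Radius?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial perturbation can raise the loss of a learned model through its bias or through its variance. Aboutalebi et al. computed both effects to first order and proposed designing attacks that change only the variance. We determine how large such a perturbation must be for Gaussian inputs, without linearizing the model. Suppose that, among the inputs with a given bias, a fraction $\alpha$ have high variance. We prove that, for $s\le1$ and $\alpha\to0$, a perturbation of norm $(\sqrt2+o(1))\ln(1/\alpha)/s$ brings a typical input within distance $s$ of the high-variance set and leaves the bias *exactly* unchanged. This bound is independent of the dimension, requires only continuity, and covers both mean squared error (MSE) and cross-entropy. We construct an example showing that the constant $\sqrt2$ is optimal. With two classes, the attack preserves the entire mean prediction. With $c\ge3$ classes, preserving the mean prediction to precision $\eta$ takes radius $\sqrt{(8+o(1))(c-1)\ln(1/\eta)}$ in the worst case, and preserving it exactly can take a radius comparable to the norm of the input. We also give a black-box attack that attains the first bound up to a constant factor.

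## 1 Introduction

Small perturbations of the input can greatly increase the loss of a neural network [19]. Averaged over training runs, this loss splits into a bias and a variance, both for MSE [10] and for cross-entropy [17]. Aboutalebi et al. [1] expanded the two terms to first order in the perturbation and read off a direction for attacking each. They suggested that an attack on the variance alone would be hard to notice. Their expansion does not say whether such an attack exists beyond first order, or what it costs.

Later work on this question is empirical. Yu et al. [20] measured the bias and variance of adversarially trained networks. Galil and El-Yaniv [9] and Ledda et al. [15] attacked uncertainty estimates by gradient methods.

Guarantees for arbitrary models come from concentration of measure. Fawzi et al. [7] and Mahloujifar et al. [16] used the fact that a typical input is close to every set of non-negligible measure. Etesami et al. [6] and Beigi et al. [3] made this algorithmic. These results do not give a variance-only attack, because the inputs with exactly the clean bias usually form a null set. Allowing an error $\eta$ in the bias gives a radius of order $\sqrt{\ln(1/\eta)}$, which diverges as $\eta\to0$.

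The closest geometric results concern fibers of continuous maps. Gromov's waist theorem [11] provides one fiber with large neighborhoods. Alpert and Guth [2] showed that, for maps with at least two output coordinates, most fibers can be small. An attacker needs a different statement: it must stay on the fiber of the given input and reach a prescribed part of that fiber.

Our contributions are as follows.

- We prove a dimension-free concentration inequality along the level sets of an arbitrary continuous function (Theorem 2). It gives exact variance-only and bias-only attacks. To our knowledge, these are the first such guarantees for general models.
- We prove a lower bound with the same leading constant (Theorem 3). In our example an unconstrained attack needs radius $O(s)$, while a variance-only attack needs radius of order $1/s$.
- We show that no dimension-free bound holds for preserving the whole mean prediction over three or more classes, and we find the sharp radius at finite precision (Theorem 4).
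- We give a black-box attack whose radius is independent of the precision and whose query count is logarithmic in it (Theorem 5).

## 2 Methodology

We first prove the general inequality and apply it to regression. We then turn to classification and to the algorithm.

### 2.1 Notation

The input $X$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$, so its Euclidean norm $\|X\|$ is about $\sqrt d$. We write $\Phi$ for the standard normal distribution function, $\Psi=1-\Phi$, and $E^t=\{x:\operatorname{dist}(x,E)\le t\}$. We put $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. Shifting the variable in the tail integral gives

$$\Psi(u+t)\le\Psi(u)\,e^{-ut-t^2/2}\qquad(u,t\ge0).\tag{1}$$

The training set and the training randomness are denoted by $\mathcal D$. We assume that means and variances over $\mathcal D$ are finite and continuous in $x$. As in the derivations of [1], the perturbation $\beta$ may depend on $x$ but not on $\mathcal D$, and the loss is measured against the clean target.

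### 2.2 Case I: Regression with MSE Loss

Let $f$ be the target and $\hat f$ the trained model. Write $\bar f(x)=\mathbb E_{\mathcal D}\hat f(x)$ and $\sigma^2(x)=\operatorname{Var}_{\mathcal D}\hat f(x)$. Then

$$\mathbb E_{\mathcal D}\big(f(x)-\hat f(x+\beta)\big)^2=\big(f(x)-\bar f(x+\beta)\big)^2+\sigma^2(x+\beta).$$

We call $\beta$ *variance-only* if $\bar f(x+\beta)=\bar f(x)$. Such a perturbation preserves the bias whatever the target is.

Unconstrained attacks are governed by the Gaussian isoperimetric inequality.

**Theorem 1 (Borell [5]; Sudakov and Tsirelson [18]).** *If $E$ is a Borel set with $\gamma(E)\ge\Psi(u)$, then $\gamma(E^t)\ge\Psi(u-t)$ for all $t\ge0$. In particular, if $u\ge0$, then*

$$\mathbb P\big(\operatorname{dist}(X,E)>2u\big)\le\Psi(u).\tag{2}$$

A variance-only attack needs more than a high-variance set of positive measure. For example, models with outputs $\pm1$ have $\sigma^2=1-\bar f^2$, so their variance cannot move alone. The relevant quantity is the probability of high variance *given* the mean prediction.

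**Theorem 2.** *Let $g:\mathbb R^d\to\mathbb R$ be continuous, let $A\subseteq\mathbb R^d$ be closed, and put $a(X)=\mathbb P(X\in A\mid g(X))$. For $\alpha,\delta\in(0,1)$, $s>0$ and an integer $n\ge2$, define*

$$\ell=\ln\frac{72n}{\alpha\delta^2},\qquad r=\sqrt{\frac{2n}{n-1}}\;\frac{\ell}{s}+\sqrt{8\ell}+2s.$$

*Outside an event of probability at most $\delta$, whenever $a(X)\ge\alpha$ there is a $\beta$ with*

$$\|\beta\|\le r,\qquad g(X+\beta)=g(X),\qquad\operatorname{dist}(X+\beta,A)\le s.$$

For fixed $\delta$ and $\alpha\to0$, the choice $n=\lceil\ln(1/\alpha)\rceil$ gives

$$r=(\sqrt2+o(1))\,\frac{\ln(1/\alpha)}{s},$$

uniformly in $s\in(0,1]$, $d$, $g$ and $A$.

The proof cuts $A$ into thin slices according to the value of $g$. Isoperimetry forces the neighborhoods of the slices to overlap many times. The overlaps produce short segments on which the intermediate value theorem applies. The passage from overlaps to close pairs uses Blichfeldt's idea from sphere packing [4], and it is what gives the optimal constant.

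**Proof:** Put

$$s'=s\sqrt{2(n-1)/n},\quad\rho=\ell/s',\quad m=12n/\delta,\quad N=\lceil m/\Psi(\rho)\rceil,\quad p=1/N.$$

Then $mp\le\Psi(\rho)\le2mp$, and therefore

$$\Psi(\rho)e^{-\ell}\le\alpha\delta p/3.\tag{3}$$

Let $Q$ be the quantile function of $g(X)$. Breaking ties with independent randomness gives a uniform variable $U\in(0,1)$ with $g(X)=Q(U)$ and $\mathbb P(X\in A\mid U)=a(X)$ almost surely. Set $t_0=-\infty$, $t_N=\infty$, and $t_j=Q(j/N)$ for $0<j<N$. The index $J=\lceil NU\rceil$ is uniform on $\{1,\dots,N\}$, and $t_{J-1}\le g(X)\le t_J$.

Let $A_j=\{z\in A:t_{j-1}\le g(z)\le t_j\}$. Let $C_j$ be the set of points $y$ for which there are $z,z'\in A$ with

$$\|z-y\|\le s',\quad\|z'-y\|\le s',\quad\|z-z'\|\le2s,\quad g(z)\le t_{j-1},\quad g(z')\ge t_j.$$

Both sets are closed. Call $j$ *crossed* if $\gamma(C_j)\ge p$. Otherwise call it *light* if $\gamma(A_j)<\alpha\delta p/3$, and *blocked* if not. We show that each type contributes at most $\delta/3$ to the failure probability.

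*Crossed indices.* Let $b=\rho+\sqrt{2\ell}$. By (1) and (3), $\Psi(b)\le\delta p/3$. By (2) and a union bound, with probability at least $1-\delta/3$ the point $X$ is within $2b$ of $C_j$ for every crossed $j$.

On this event, suppose that $J$ is crossed. Take $y\in C_J$ within $2b$ of $X$, with its points $z,z'$. The segment $[z,z']$ contains a point where $g$ equals $g(X)$. That point is within $s$ of an endpoint, and within $2b+s'\le r$ of $X$, as required.

*Light indices.* For a light $j$,

$$\alpha\,\mathbb P\big(a(X)\ge\alpha,\ J=j\big)\le\mathbb P(X\in A,\ J=j)\le\gamma(A_j)<\alpha\delta p/3.$$

Hence the probability that $a(X)\ge\alpha$ and $J$ is light is at most $\delta/3$.

*Blocked indices.* Let $\mathcal B$ be the set of blocked indices, and let $\mathcal B'$ consist of its first, third, fifth and subsequent alternate elements. For $j\in\mathcal B$, (1) and (3) give $\gamma(A_j)\ge\Psi(\rho+s')$. Theorem 1 then gives

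$$\gamma(A_j^{s'})\ge\Psi(\rho)\ge mp.\tag{4}$$

Fix $y$, and let $k(y)$ be the number of $j\in\mathcal B'$ with $y\in A_j^{s'}$. List these indices in increasing order and form $\lfloor k(y)/n\rfloor$ disjoint consecutive runs of length $n$. For each index $i$ of a run, choose $z_i\in A_i$ within $s'$ of $y$. Summing over the run,

$$\sum_{i<i'}\|z_i-z_{i'}\|^2\le n\sum_i\|z_i-y\|^2\le n^2s'^2=\binom n2(2s)^2.$$

So some pair $i<i'$ in the run has $\|z_i-z_{i'}\|\le2s$. There is a blocked $j$ strictly between $i$ and $i'$, and this pair shows that $y\in C_j$. Different runs give different indices $j$. Thus

$$k(y)\le n\Big(1+\sum_{j\in\mathcal B}\mathbf 1_{C_j}(y)\Big).$$

Integrating, and using (4) together with $\gamma(C_j)<p$, gives $|\mathcal B|mp/2\le2n$. Hence $\mathbb P(J\in\mathcal B)=|\mathcal B|p\le4n/m=\delta/3$. ∎

To apply this to regression, define

$$\sigma_r^*(x)=\max\{\sigma(x+\beta):\|\beta\|\le r,\ \bar f(x+\beta)=\bar f(x)\},$$

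$$v_\alpha(X)=\max\{v:\mathbb P(\sigma(X)\ge v\mid\bar f(X))\ge\alpha\}.$$

The first is the value of the best variance-only attack. The second is the upper $\alpha$-quantile of $\sigma$ among clean inputs with the same mean prediction.

**Corollary I:** *Suppose that $\sigma$ is $L$-Lipschitz, as it is when every trained model is. Let $r$ be as in Theorem 2. For each $v$, outside an event of probability $\delta$, $v_\alpha(X)\ge v$ implies $\sigma_r^*(X)\ge v-Ls$. If also $\sigma\le M$, then*

$$\mathbb E\,\sigma_r^*(X)^2\ge\mathbb E\,\big(v_\alpha(X)-Ls\big)_+^2-\delta M^2.$$

**Proof:** Take $g=\bar f$ and $A=\{\sigma\ge v\}$. For the last claim, multiply $\mathbb P(\sigma_r^*\ge u)\ge\mathbb P(v_\alpha-Ls\ge u)-\delta$ by $2u$ and integrate over $[0,M]$. ∎

By Theorem 1, an unconstrained attack reaches $A$ itself at radius about $\sqrt{2\ln(1/\alpha)}$. One might therefore hope to remove the slack $s$ from Theorem 2, or to improve its dependence on $\alpha$. The next theorem rules out both, and shows that the leading constant is optimal.

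**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and any sufficiently small $\alpha>0$. For $d\to\infty$ there are ensembles of two equally likely, continuous, piecewise linear models on $\mathbb R^d$, with $\sigma$ being $1$-Lipschitz, and numbers $s=s_d\to0$ and $v=v_d$, with the following properties.*

1. *$\mathbb P(v_\alpha(X)\ge v)\to1$.*
2. *An unconstrained perturbation of norm $O_{\mathbb P}(s)$ achieves $\sigma(X+\beta)\ge v$.*
3. *For large $d$, with probability at least $1-\varepsilon$, every variance-only $\beta$ with $\sigma(X+\beta)\ge v-s$ satisfies*

$$\|\beta\|\ge\|\beta\|_\infty\ge(\sqrt2-\varepsilon)\,\frac{\ln(1/\alpha)}{s}.$$

**Proof:** See Section 6.

The constant $\sqrt2$ is thus also optimal for the $\ell_\infty$ budget used in [1].

### 2.3 Case II: Classification with Cross-Entropy Loss

Now let $X$ be an input from a fixed class $y\in\{1,\dots,c\}$. A trained model has logits $z_{\mathcal D}(x)$ and predicts $\hat\pi=\operatorname{softmax}(z_{\mathcal D})$. The mean prediction is $\pi^*=\operatorname{softmax}(\mathbb E_{\mathcal D}z_{\mathcal D})$. The decomposition used in [1, 17] is

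$$\mathbb E_{\mathcal D}[-\ln\hat\pi_y(x)]=\underbrace{-\ln\pi_y^*(x)}_{\operatorname{Bias}(x)}+\underbrace{\mathbb E_{\mathcal D}D_{KL}\big(\pi^*(x)\,\|\,\hat\pi(x)\big)}_{\operatorname{Var}(x)}.$$

Suppose that the logits are $L$-Lipschitz from $\ell_2$ to $\ell_\infty$. Each term is a difference of two averages of $L$-Lipschitz functions, so it is $2L$-Lipschitz. Each is also a scalar, so Theorem 2 applies with either one as $g$. With $r$ as in that theorem, we obtain the following for every $c$ and every $v$.

**Corollary II:** *Outside an event of probability $\delta$, whenever $\mathbb P(\operatorname{Var}(X)\ge v\mid\operatorname{Bias}(X))\ge\alpha$, a perturbation of norm at most $r$ preserves the bias exactly and gives variance at least $v-2Ls$.*

**Corollary III:** *The same holds with bias and variance exchanged.*

For $c=2$ the bias determines $\pi^*$, so Corollary II preserves the whole mean prediction. With one more class, this can be impossible at any bounded radius.

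**Theorem 4.**

*(a) Let $A$ be closed and $\alpha,\delta,\eta\in(0,1)$. Outside an event of probability $\delta$, whenever $\mathbb P(X\in A\mid\pi^*(X))\ge\alpha$, there is a $\beta$ with $X+\beta\in A$, $\|\pi^*(X+\beta)-\pi^*(X)\|_\infty\le\eta$ and*

$$\|\beta\|^2\le8(c-1)\ln\frac{2c}{\eta}+8\ln\frac2{\alpha\delta}.$$

*(b) Fix $c\ge3$ and $\varepsilon\in(0,1/2)$. There is an $L=L(c,\varepsilon)$ such that, for every sufficiently small $\eta$, some ensemble of two models with $L$-Lipschitz logits, in dimension $d=\Theta(\ln(1/\eta))$, has the following properties.*

- *With probability at least $1-\varepsilon$, we have $\mathbb P(\operatorname{Var}(X)\ge1\mid\pi^*(X))=1/2$.*
- *With probability at least $1/2-\varepsilon$, every $\beta$ with $\operatorname{Var}(X+\beta)>0$ and $\|\pi^*(X+\beta)-\pi^*(X)\|_\infty\le\eta$ satisfies*

$$\|\beta\|^2\ge(8-\varepsilon)(c-1)\ln\frac1\eta.$$

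**Proof:** See Section 6.

Part (a) is the standard concentration argument applied to a grid. The new statement is (b), which shows that this argument is optimal, including its constant, for every $c\ge3$. Since $d=\Theta(\ln(1/\eta))$, preserving $\pi^*$ exactly in this example requires $\|\beta\|=\Omega(\sqrt d)$. Allowing a slack $s<1/(2L)$ does not help, because every point that close to $\{\operatorname{Var}\ge1\}$ has positive variance. In particular, Theorem 2 has no dimension-free analogue for maps into $\mathbb R^2$, even Lipschitz ones.

### 2.4 A Black-Box Variance-Only Attack

Theorem 2 is an existence statement. We now find an attack using only evaluations of $g$ and tests of membership in $A$.

We use two randomized procedures, based on the coordinatewise transport of Beigi et al. [3] and described in Section 6. Given a set $E$, the procedure $\mathrm{In}_E$ turns a sample from $\gamma$ into a nearby sample from $\gamma(\cdot\mid E)$. The procedure $\mathrm{Out}_E$ does the reverse. Set

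$$\rho=\frac{40}{s}\ln\frac2{\alpha\delta},\quad k=\lceil1/\delta\rceil,\quad N=k\lceil e^{\rho^2}\rceil,\quad\tau=\frac s{10\rho},\quad\nu=\frac{\delta s}{4\sqrt d+10\rho}.$$

> **Algorithm 1: Level-set attack on an input $x$**
>
> 1. Use empirical quantiles of $g(X)$ to cut $\mathbb R$ into intervals $K_1<\dots<K_N$, each of probability between $1/(2N)$ and $2/N$.
> 2. Find $j$ with $g(x)\in K_j$, and set $W=\mathrm{Out}_{g^{-1}(K_j)}(x)$.
> 3. For each $i$, set $Y_i=\mathrm{In}_{A\cap g^{-1}(K_i)}(W)$. Draw $G_i\sim\gamma$ and set $Z_i=\sqrt{1-\nu^2}\,\big((1-\tau)Y_i+\tau W\big)+\nu G_i$.
> 4. Return any segment $[Y_i,Z_i]$ of length at most $s$ for which $\|Y_i-x\|\le10\rho$ and $g(x)$ lies between $g(Y_i)$ and $g(Z_i)$.

**Theorem 5.** *Let $g$ be continuous with $g(X)$ atomless, let $A$ be closed, and suppose that $\mathbb P(X\in A\mid g(X))\ge\alpha$ almost surely. Let $s,\delta\in(0,1)$. With probability $1-O(\delta)$, Algorithm 1 on input $X$ makes $\operatorname{poly}(d,e^{\rho^2})$ queries and returns a segment. The segment lies in $A^s$, lies within $11\rho$ of $X$, and contains a point where $g=g(X)$.*

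**Proof:** See Section 6.

Bisection then locates such a point to within $2^{-t}s$ using $t$ more queries. For fixed $\alpha,s,\delta$, the total number of queries is polynomial in the dimension and linear in the number of bits of precision. Applying [3, 6] directly to a band of probability $\eta$ around $g(X)$ gives a query bound polynomial in $1/\eta$, and a radius bound that diverges as $\eta\to0$.

## 3 Discussion

The table gives the worst-case radius for each quantity that the attacker may have to preserve.

| Preserved quantity | Radius, to leading order | Source |
|---|---|---|
| None | $\sqrt{2\ln(1/\alpha)}$ | Theorem 1 (classical) |
| One scalar, exactly, with small slack $s$ | $\sqrt2\,\ln(1/\alpha)/s$ | Theorems 2 and 3 |
| $\pi^*$ to precision $\eta$, for $c\ge3$ | $\sqrt{8(c-1)\ln(1/\eta)}$ | Theorem 4 |
| $\pi^*$ exactly, for $c\ge3$ | $\Omega(\sqrt d)$ | Theorem 4 |

The existence results extend to the generative model of [7]. If the inputs are $G(X)$ for a $\Lambda$-Lipschitz map $G$, apply Theorem 2 to $g\circ G$ and $G^{-1}(A)$. The radius and the slack are then multiplied by $\Lambda$.

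We report no experiments. Corollary I is informative when $Ls$ is smaller than the desired gain and $r\ll\sqrt d$, which may fail for a very sensitive network. The lower bounds use constructed ensembles and concern perturbations shared by all training runs. Algorithm 1 loses a constant factor in the radius, and we do not know whether its exponential dependence on $\rho^2$ is necessary.

## 4 Conclusion

The variance-only attack proposed in [1] exists exactly, for arbitrary continuous models and at a dimension-free radius, when high variance occurs among inputs with the same bias. Its worst-case radius is $(\sqrt2+o(1))\ln(1/\alpha)/s$. One scalar is also the most that can be preserved exactly at such a radius in general. With three classes, hiding an attack from the whole mean prediction can require a perturbation of the same order as the input.

## 5 Broader Impact

An unchanged bias is not evidence that inputs are unperturbed, however precisely it is measured. Evaluations of ensembles should therefore also track disagreement between members. Algorithm 1 could in principle inform an attacker, although its constants make it impractical as stated.

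## 6 Theorems and Derivations

**Proof of Theorem 3:**

*Construction.* Put

$$\mu=\varepsilon/2,\quad\lambda=\frac{\ln(1/(2\alpha))}{\sqrt2},\quad\rho=\sqrt{2\ln d},\quad s=\lambda/\rho,\quad w=d^{-3},\quad v=s+w,$$

and define $T$ by $d\,\Psi(T)=\mu$. Write $x_{(1)}\ge\dots\ge x_{(d)}$ for the sorted coordinates. Sorting is a contraction, so

$$e(x)=\min\Big\{x_{(1)}-T,\ \frac{x_{(1)}-x_{(2)}}{\sqrt2}\Big\}$$

is $1$-Lipschitz. Let $i_+(x),i_-(x)\in\{1,\dots,d\}$ be the indices of the largest and smallest coordinates, and set

$$g(x)=\begin{cases}i_+(x)\,\operatorname{clip}\big(e(x)/w\big),&e(x)\ge0,\\ i_-(x)\,\operatorname{clip}\big(\min\{-e(x),\,x_{(d-1)}-x_{(d)}\}/w\big),&e(x)\le0.\end{cases}$$

The clip factor vanishes when $e=0$ and wherever the relevant index is ambiguous. Hence $g$ is continuous and piecewise linear. The two models are $\zeta g\pm e_+$, for any $\zeta>0$. Thus $\bar f=\zeta g$ and $\sigma=e_+$. Taking $\zeta$ small makes the Lipschitz constants of both models arbitrarily close to $1$.

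We use three standard facts about Gaussian extremes [14]. First, $T/\rho\to1$. Second, $X_{(d)}/\rho\to-1$ in probability. Third, $\rho(X_{(1)}-T)$ and $\rho(X_{(2)}-T)$ converge jointly in law to the two largest points of a Poisson process of intensity $\mu e^{-u}\,du$.

*Property 1.* By the third fact,

$$\mathbb P(\sigma(X)\ge v)\to\int_\lambda^\infty\mu e^{-u}\exp\big(-\mu e^{-u+\sqrt2\lambda}\big)\,du=2\alpha\Big(1-\exp\big(-\mu e^{(\sqrt2-1)\lambda}\big)\Big).$$

This exceeds $\alpha$ when $\alpha$ is small.

Let $F$ be the event that the clip factor equals $1$. It contains $\{\sigma\ge v\}$, and $\mathbb P(F^c)=O(d^2w)\to0$. Outside $F$, the function $g$ takes positive integer values only on finitely many hyperplanes. Permutation symmetry therefore gives

$$\mathbb P(\sigma(X)\ge v\mid g(X)=i)=\mathbb P(\sigma(X)\ge v)/\mathbb P(F)$$

for each $i\in\{1,\dots,d\}$. This proves Property 1.

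*Property 2.* Increase the largest coordinate by $(T-X_{(1)})_++\sqrt2\,v$. This makes $e\ge v$, and the increase is $O_{\mathbb P}(1/\rho)=O_{\mathbb P}(s)$.

*Property 3.* We have $\mathbb P(e(X)>0)\le d\,\Psi(T)=\mu$. So $g(X)=i_-(X)$ with probability at least $1-\mu-o(1)$.

On this event, let $x'=X+\beta$ satisfy $g(x')=g(X)$ and $\sigma(x')\ge v-s=w$. Then $g(x')=i_+(x')$, and that coordinate of $x'$ exceeds $T$. The same coordinate was the smallest one of $X$. Hence

$$\|\beta\|_\infty\ge T-X_{(d)}=(2-o_{\mathbb P}(1))\rho=(\sqrt2-o_{\mathbb P}(1))\frac{\ln(1/(2\alpha))}{s}.$$

The claim follows for small $\alpha$ and large $d$. ∎

**Proof of Theorem 4(a):**

A grid on the first $c-1$ coordinates covers the simplex by $K\le(2c/\eta)^{c-1}$ closed cells of $\ell_\infty$ diameter at most $\eta$. Let $A_i$ be the part of $A$ that $\pi^*$ maps into cell $i$. Call the cell light if $\gamma(A_i)<\alpha\delta/(2K)$. As in Theorem 2, the probability that $\pi^*(X)$ lies in a light cell while $\mathbb P(X\in A\mid\pi^*(X))\ge\alpha$ is at most $\delta/2$.

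Let $b^2=2\ln(2K/(\alpha\delta))$, so that $\Psi(b)\le\alpha\delta/(2K)$. By (2), with probability at least $1-\delta/2$, the point $X$ is within $2b$ of $A_i$ for every cell that is not light. ∎

**Proof of Theorem 4(b):**

The mean logits will record a long string of digits of the input. Transitions between digits are routed along a tree of segments, as in Kaufman's singular map [12] and the maps of Alpert and Guth [2]. In two or more output dimensions, a typical value lies far from the early branches of this tree.

*Step 1: the cost of one digit.* For $u\in\mathbb R^m$, let $\Delta(u)$ be the least norm of a perturbation that turns the smallest coordinate of $u$ into a largest one. Let $\Lambda$ be the $k$-th largest coordinate minus the smallest, where $k<m$. If the smallest coordinate rises by $t$, each of the top $k$ must fall by at least $\Lambda-t$. Therefore

$$\Delta(u)^2\ge\min_t\big\{t^2+k(\Lambda-t)_+^2\big\}=\frac k{k+1}\Lambda^2.$$

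For standard Gaussian $u$ and fixed $k$, we have $\Lambda^2/\ln m\to8$ in probability as $m\to\infty$.

Put $q=c-1\ge2$. Taking first $k$ and then an integer $B$ large, we can fix $m=B^q$ so that

$$\mathbb E\,\Delta(u)^2\ge(8-\varepsilon/2)\ln m.\tag{5}$$

*Step 2: the mean logits.* Let $n=\lfloor\log_B(1/(20c\eta))\rfloor$ and $d=1+nm$. Write $x=(x_0,x^1,\dots,x^n)$ with $x^j\in\mathbb R^m$. Let $u_1,\dots,u_m$ enumerate the grid $\{-\frac{B-1}2,-\frac{B-3}2,\dots,\frac{B-1}2\}^q$.

The digit $D_j(x)$ is the index of the largest coordinate of $\operatorname{sign}(x_0)\,x^j$. Let $\operatorname{gap}_j(x)$ be the smallest distance between two coordinates of $x^j$. With $w=\varepsilon/(24m^2)$, define

$$H_j=\frac1w\min\Big\{|x_0|,\ \min_{i\le j}i^2\operatorname{gap}_i\Big\},\qquad\theta_j=\operatorname{clip}\Big(j(j+1)\big(H_j-2+\tfrac1j\big)\Big),$$

$$g(x)=\sum_{j=1}^n\theta_j(x)\,B^{-j}u_{D_j(x)}\in[-\tfrac12,\tfrac12]^q.$$

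We need four properties of this map.

- The digit $D_j$ is well defined and locally constant on $\{\theta_j>0\}$, and $\theta_j$ is $O(j^4/w)$-Lipschitz. Since $\sum_jj^4B^{1-j}<\infty$, the Lipschitz constant of $g$ is bounded independently of $n$.
- If $\theta_{j+1}>0$, then $H_j\ge H_{j+1}>2-\frac1{j+1}$, so $\theta_j=1$.
- We have $g(-x)=g(x)$, and $g(x)\ne0$ implies $|x_0|>w$.
- If $H_n\ge2$, then every $\theta_j$ equals $1$. A union bound gives $\mathbb P(H_n(X)<2)\le2w+\sum_i2m^2w/i^2\le\varepsilon/4$.

*Step 3: the ensemble.* The two models have logits $(g(x),\,1\pm t(x))$, where $t(x)=t_0\operatorname{clip}(x_0/w)$. Then $\pi^*=\operatorname{softmax}(g,1)$, all of whose entries are at least $1/(5c)$. A direct calculation gives

$$\operatorname{Var}(x)=\tfrac12\ln\big(1+2\pi_c^*(1-\pi_c^*)(\cosh t(x)-1)\big).$$

Thus $\operatorname{Var}(x)>0$ exactly when $x_0>0$. Choose $t_0=t_0(c)$ so that $\operatorname{Var}(x)\ge1$ whenever $x_0\ge w$.

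The symmetry $x\mapsto-x$ gives $\mathbb P(\operatorname{Var}(X)\ge1\mid\pi^*(X))=1/2$ on $\{g(X)\ne0\}$. The digits of $X$ are independent and uniform, so $\mathbb P(g(X)=0)\le\varepsilon/4+m^{-n}\le\varepsilon$ for small $\eta$. This proves the first property.

*Step 4: the mean prediction determines the digits.* Extend the digits of $X$ by independent uniform digits for $j>n$, and put $Y=\sum_{j\ge1}B^{-j}u_{D_j}$. This point is uniform on $[-\frac12,\frac12]^q$. On $\{H_n(X)\ge2\}$, it is within $B^{-n}/2$ of $g(X)$ in $\ell_\infty$.

Suppose that $\|\pi^*(x')-\pi^*(X)\|_\infty\le\eta$. Since $g_i=1+\ln(\pi_i^*/\pi_c^*)$, we have $\|g(x')-g(X)\|_\infty\le10c\eta\le B^{-n}/2$. So on $\{H_n(X)\ge2\}$,

$$\|g(x')-Y\|_\infty\le B^{-n}.\tag{6}$$

The first $j$ digits specify a closed subcube of side $B^{-j}$, which we call a level-$j$ cube. Let $\Gamma_j$ be the union of the boundaries of all level-$j$ cubes and the segments joining their centers to the centers of their parents.

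Because $q\ge2$, the bounded set $\Gamma_1$ lies in finitely many hyperplanes. This is the only use of $c\ge3$. By scaling, the $\ell_\infty$ neighborhood of $\Gamma_j$ of radius $B^{-n}$ has volume at most $CB^{j-n}$ for $j\le n$, where $C=C(B,q)$. So there is an $n_0$, independent of $n$, such that with probability at least $1-\varepsilon/4$ the point $Y$ is farther than $B^{-n}$ from all of $\Gamma_1,\dots,\Gamma_{n-n_0}$.

On this event, (6) implies that $\theta_j(x')=1$ and $D_j(x')=D_j(X)$ for all $j\le n-n_0$. To see this, assume it for the indices below $j$. If $\theta_j(x')<1$, then all later $\theta_i(x')$ vanish, so $g(x')\in\Gamma_j$, contrary to (6). Hence $\theta_j(x')=1$, and $g(x')$ lies in the level-$j$ cube specified by the digits of $x'$. By (6), it also lies in the interior of the level-$j$ cube containing $Y$. The two cubes therefore coincide.

*Step 5: the distance.* Suppose in addition that $X_0<0$ and $\operatorname{Var}(x')>0$. Then $x_0'>0$. Equality of the digits now means that, in every block $j\le n-n_0$, the smallest coordinate of $X^j$ has become the largest. Thus

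$$\|x'-X\|^2\ge\sum_{j\le n-n_0}\Delta(X^j)^2.$$

We have $(n-n_0)\ln m=q\ln(1/\eta)-O(1)$. By (5) and the law of large numbers, for small $\eta$ the sum is at least $(8-\varepsilon)q\ln(1/\eta)$ with probability at least $1-\varepsilon/4$. The events used hold together with probability at least $1/2-\varepsilon$. ∎

**Proof of Theorem 5:**

*Step 1: an ideal transport.* Let $\gamma(E)=\kappa>0$ and $Y\sim\gamma(\cdot\mid E)$. Let $F_i(\cdot\mid y_{<i})$ be the conditional distribution function of the $i$-th coordinate, and put $S_i(y)=\Phi^{-1}(F_i(y_i\mid y_{<i}))$. For $t\in(0,1)$, let $R_t(y)=(1-t)y+tS(y)$. We claim that, for every Borel set $C$,

$$\mathbb E\Big[\mathbf 1_C(R_t(Y))\,e^{t(1-t)\|Y-S(Y)\|^2/2}\Big]\le\kappa^{t-1}\gamma(C).\tag{7}$$

This is Knothe's classical argument [13]. Let $\varphi$ be the Gaussian density. For almost every $y\in E$, we have $\varphi(S(y))\prod_i\partial_iS_i(y)=\varphi(y)/\kappa$. The map $R_t$ is triangular, and its $i$-th coordinate is strictly increasing in $y_i$. Changing variables one coordinate at a time, starting from the last, gives

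$$\gamma(C)\ge\int_E\mathbf 1_C(R_t(y))\,\varphi(R_t(y))\prod_i\big(1-t+t\,\partial_iS_i(y)\big)\,dy.$$

Now (7) follows from $1-t+tu\ge u^t$ and the identity

$$\varphi(R_t(y))=\varphi(y)^{1-t}\,\varphi(S(y))^t\,e^{t(1-t)\|y-S(y)\|^2/2}.$$

*Step 2: the procedures.* Following [3], we build a pair $(Y,W)$ one coordinate at a time. At coordinate $i$, draw $M$ samples from $F_i(\cdot\mid Y_{<i})$, draw $M$ standard normals, and choose a uniform rank. The $i$-th coordinates of $Y$ and $W$ are the elements of that rank in the two lists. Then $Y\sim\gamma(\cdot\mid E)$ and $W\sim\gamma$ exactly.

Either vector can be generated from the other, by inserting the given coordinate as one of the $M$ samples in its list and using its rank. This defines $\mathrm{In}_E$ and $\mathrm{Out}_E$.

Conditional samples are drawn by rejection, completing $Y_{<i}$ with fresh normals until the result lies in $E$. The law of $Y_{<i}$ has density $\mathbb P(E\mid X_{<i}=\cdot)/\kappa$ with respect to the Gaussian law. So each sample costs at most $1/\kappa$ queries in expectation, and each procedure costs at most $dM/\kappa$.

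The $i$-th coordinates of $W$ and $S(Y)$ are order statistics of the same uniform rank in two independent normal samples. The empirical law of $M$ standard normals has expected squared $2$-Wasserstein distance $O(M^{-1/2})$ from the normal law [8, Theorem 1]. Hence $\mathbb E\|W-S(Y)\|^2=O(dM^{-1/2})$. We choose $M=\operatorname{poly}(d,1/(\delta\nu))$ so that

$$\mathbb E\|W-S(Y)\|\le\delta\nu.\tag{8}$$

*Step 3: distances.* By the Dvoretzky–Kiefer–Wolfowitz inequality, line 1 of the algorithm succeeds with probability $1-\delta$ using $O(N^2\ln(2/\delta))$ samples. Condition on a successful choice of intervals. Every set passed to a procedure then has measure $\kappa\ge\alpha/(2N)\ge e^{-2\rho^2}$. The query bound follows from Step 2 and Markov's inequality.

Taking $t=1/2$ and $C=\mathbb R^d$ in (7) gives

$$\mathbb P(\|Y-S(Y)\|>4\rho)\le\kappa^{-1/2}e^{-2\rho^2}\le\delta.$$

Given the index $j$ in line 2, $X$ has law $\gamma(\cdot\mid g^{-1}(K_j))$. So $W\sim\gamma$, independently of $j$. Together with (8), this shows that each of the events $\|X-W\|\le5\rho$ and $\|Y_i-W\|\le5\rho$ has probability at least $1-2\delta$. On the latter event,

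$$\|Z_i-Y_i\|\le s/2+\nu\big(\|W\|+5\rho+\|G_i\|\big).$$

By Markov's inequality, the last term exceeds $s/2$ with probability at most $\delta$.

*Step 4: leaving a group of levels.* Split the indices into consecutive groups of $k$. Fix $i$, and let $C$ be the preimage under $g$ of the union of the intervals in its group. Then $\gamma(C)\le2k/N$.

By (7), the law of $R_\tau(Y_i)$ is at most $\kappa^{\tau-1}\gamma$. The same holds for $\sqrt{1-\nu^2}\,R_\tau(Y_i)+\nu G_i$, since this noise operation preserves $\gamma$. Two Gaussians with covariance $\nu^2I$ have total variation distance at most $1/\nu$ times the distance between their means. So by (8), the law of $Z_i$ is within $\delta$ of the law just described. Hence

$$\mathbb P(Z_i\in C)\le\Big(\frac\alpha{2N}\Big)^{\tau-1}\frac{2k}N+\delta\le\frac{4k}\alpha e^{-s\rho/10}+\delta\le2\delta.$$

*Step 5: crossing the correct level.* Call $i$ *good* if $\|Y_i-W\|\le5\rho$, $\|Z_i-Y_i\|\le s$, and $g(Z_i)$ lies outside the intervals of its group. By Steps 3 and 4, each $i$ is good with probability at least $1-5\delta$. Call an index $l$ *covered* if all of $K_l$ lies between $g(Y_i)$ and $g(Z_i)$ for some good $i$.

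Within a group, no index strictly between the first and last uncovered indices is good. Indeed, the values of $g$ on its segment would start between those two intervals and leave the group, thereby covering one of them. So each group has at most two more uncovered indices than indices that are not good. The expected total number of uncovered indices is therefore at most $2N/k+5\delta N\le7\delta N$.

The index $j$ is independent of $W$ and of all the $Y_i$ and $Z_i$, and it takes each value with probability at most $2/N$. It is thus covered with probability at least $1-14\delta$. If also $\|X-W\|\le5\rho$, line 4 finds a segment. Any segment it returns has the stated properties, by the triangle inequality and the intermediate value theorem. ∎
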